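# Strongly Continuous, Uniformly Lipschitzian Pseudocontractive Semigroups on Closed Convex Sets Are Nonexpansive in Hilbert Spaces and in $L^r$ for $1<r<\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semigroups of Lipschitzian or strict pseudocontractions have been studied as generalizations of nonexpansive semigroups. In this paper, we consider a closed convex subset of a Banach space whose moduli of convexity and smoothness are of power type, such as a Hilbert space or $L^r$ with $1<r<\infty$. We prove that a strongly continuous semigroup of pseudocontractive self-mappings of such a set is nonexpansive as soon as its Lipschitz constants are bounded near $t=0$. No generator, fixed point, or compactness is assumed. In particular, a strongly continuous semigroup of $\kappa$-strict pseudocontractions, with one $\kappa<1$, on a closed convex subset of a Hilbert space is generated by a maximal monotone operator. The proof rests on a new inequality between the resolvent and the orbit of a mapping whose iterates are uniformly Lipschitzian pseudocontractions. An explicit example shows that the theorem fails in $L^1$ and in $L^\infty$.

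## 1. Introduction

Let $X$ be a real Banach space, and let $C\subset X$ be nonempty, closed, and convex.

*Definition 1.* A family $\Gamma=\{T(t):t\ge0\}$ of self-mappings of $C$ is called a *semigroup* on $C$ if

(i) $T(0)=I$,

(ii) $T(s+t)=T(s)T(t)$ for $s,t\ge0$,

(iii) $t\mapsto T(t)x$ is continuous on $[0,\infty)$ for each $x\in C$.

We use the following classes of mappings $T:C\to C$.

(1) $T$ is *$L$-Lipschitzian* if $\|Tx-Ty\|\le L\|x-y\|$ for all $x,y\in C$, and *nonexpansive* if this holds with $L=1$.

(2) $T$ is *pseudocontractive* if
$$\|x-y\|\le\|x-y+\lambda((I-T)x-(I-T)y)\|,\quad\forall x,y\in C,\ \lambda>0.\tag{1}$$
In a Hilbert space this says that $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$.

(3) In a Hilbert space, $T$ is *$\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2,\quad\forall x,y\in C.\tag{2}$$
This class goes back to [1]. Its members are pseudocontractive and $(1+\kappa)/(1-\kappa)$-Lipschitzian.

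*Definition 2.* A semigroup is *nonexpansive* or *pseudocontractive* if every $T(t)$ is so. It is *uniformly Lipschitzian* if there are $L\ge1$ and $t_0>0$ such that $T(t)$ is $L$-Lipschitzian for $0\le t\le t_0$.

For a nonexpansive semigroup on a bounded closed convex set in a Hilbert space, Shimizu and Takahashi [2] showed that the means
$$K_tx=\frac1t\int_0^tT(s)x\,ds\tag{3}$$
are approximate common fixed points when $t$ is large. In 2003, Suzuki [3] approximated common fixed points without means, by the scheme
$$x_n=\alpha_nu+(1-\alpha_n)T(t_n)x_n.\tag{4}$$

In 2007, Chidume and Zegeye [4] extended (4) to uniformly Lipschitzian pseudocontractive semigroups in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Further schemes for such semigroups and for related classes appear in [5, 6].

In 2013, Che and Pan [7] studied a viscosity hybrid steepest descent method containing the step
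$$z_n=P_C\Big(I-\alpha_n\sum_{i}\delta_iA_i\Big)K_{t_n}S_nu_n,\tag{5}$$
where $S_n$ is built from a countable family of mappings. Their countable family may be strictly pseudocontractive, but their semigroup must be nonexpansive. This difference raises a question that comes before any choice of algorithm: *are there uniformly Lipschitzian pseudocontractive semigroups other than the nonexpansive ones?*

For linear semigroups there are none, because the generator is densely defined and dissipative; this is the argument of Lumer and Phillips [8]. The same differentiation works for nonlinear semigroups in reflexive spaces, provided that the points with Lipschitz orbits are dense. That density is the difficulty. The generation theorems of Kōmura [9], Baillon [10], and Reich [11], which are the closest results known to us, obtain it by *assuming* nonexpansiveness or a Lipschitz bound $e^{\omega t}$.

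In this paper, we answer the question when $X$ is uniformly convex and uniformly smooth, both with moduli of power type. In such a space every uniformly Lipschitzian pseudocontractive semigroup on $C$ is nonexpansive (Theorem 15). For self-mappings in these spaces, results on the apparently larger class are therefore results on nonexpansive semigroups. In Hilbert spaces, Kōmura's theorem extends to that class (Theorem 17). Among the spaces $L^r(0,1)$, the statement is true exactly for $1<r<\infty$ (Theorem 16).

The main estimate concerns one mapping. If $X$ is as above and $T,T^2,\dots,T^n$ are $L$-Lipschitzian pseudocontractions of $C$, then
$$\|x-(I+n(I-T))^{-1}x\|\le M\max_{k\le n}\|T^kx-x\|,\tag{6}$$
where $M$ depends only on $X$ and $L$ (Theorem 14).

To prove (6), we first find, for each $s$, a point not far from $x$ that is fixed by $T^s$ to very high accuracy. The resolvents of $T^k$ and $T^{k+s}$ nearly agree at such a point. We then apply one random product of averaged resolvents to $x$ and to all these points. This produces a single point at which the resolvents of most $T^k$ nearly agree, and hence a point with a smaller orbit.

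Three ingredients adapt classical ideas. The summation in Lemma 9 comes from the proofs of the generation theorems [9, 10, 12]. Lemma 10 is a quantitative form of the almost convexity of approximate fixed point sets used by Bruck [13]. Lemma 8(ii) expresses strong nonexpansiveness in the sense of Bruck and Reich [14].

## 2. Preliminaries

Except in Theorem 16, we assume that $X$ is $p$-uniformly convex and $q$-uniformly smooth for some $1<q\le2\le p<\infty$. That is, its modulus of convexity is at least a positive multiple of $\varepsilon^p$, and its modulus of smoothness is at most a multiple of $\tau^q$. Hilbert spaces have $p=q=2$. For $L^r$ with $1<r<\infty$, one can take $p=\max\{r,2\}$ and $q=\min\{r,2\}$.

Let $j(u)\in X^*$ be the unique functional with $\langle u,j(u)\rangle=\|u\|^q$ and $\|j(u)\|=\|u\|^{q-1}$. By Kato's lemma [15], (1) is equivalent to
$$\langle(I-T)x-(I-T)y,\,j(x-y)\rangle\ge0,\quad\forall x,y\in C.\tag{7}$$

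**Lemma 3** (see [16]). *There are $c,K>0$ such that, for all $u,w\in X$,*
$$\Big\|\frac{u+w}2\Big\|^p+c\|u-w\|^p\le\frac{\|u\|^p+\|w\|^p}2,\tag{8}$$
$$\|u+w\|^q\le\|u\|^q+q\langle w,j(u)\rangle+K\|w\|^q.\tag{9}$$

The next three lemmas are needed only for Theorems 17 and 18.

**Lemma 4** (see [9, 12]). *A semigroup on a closed convex subset $C$ of a Hilbert space is nonexpansive if and only if there is a maximal monotone operator $B$ whose domain has closure $C$ and*
$$T(t)x=\lim_{n\to\infty}\Big(I+\frac tnB\Big)^{-n}x,\quad\forall x\in C,\ t>0.\tag{10}$$

**Lemma 5** (see [2]). *For a nonexpansive semigroup on a bounded closed convex subset $C$ of a Hilbert space,*
$$\lim_{t\to\infty}\sup_{x\in C}\|K_tx-T(h)K_tx\|=0,\quad\forall h\ge0.\tag{11}$$

**Lemma 6** (Browder; see [17]). *If $V:C\to C$ is nonexpansive, $x_n\in C$ converges weakly to $z$, and $x_n-Vx_n\to0$, then $Vz=z$.*

Fix $L\ge1$, and let $\mathcal P$ be the set of $L$-Lipschitzian pseudocontractions of $C$ into itself. A *constant* is a positive number depending only on $p,q,c,K,L$. The letter $A$ without a subscript denotes a constant that may change between occurrences. Put
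$$v_S(y)=\|Sy-y\|,\qquad\delta_n(S,y)=\max_{0\le i\le n}\|S^iy-y\|.$$
For $S\in\mathcal P$, the function $v_S$ is $2L$-Lipschitzian.

**Lemma 7.** *Let $S\in\mathcal P$ and $\lambda>0$. For each $y\in C$ there is a unique $z=J^S_\lambda y\in C$ with $z+\lambda(z-Sz)=y$. The mapping $J_\lambda^S$ is nonexpansive, and*
$$\|y-J^S_\lambda y\|=\lambda v_S(J^S_\lambda y)\le\lambda v_S(y).\tag{12}$$

*Proof.* This is standard. Put $Fz=(y+\lambda Sz)/(1+\lambda)$. By (7) and (9), the $q$th power of the Lipschitz constant of $(1-\varepsilon)I+\varepsilon F$ is at most $1-q\varepsilon/(1+\lambda)+K(2L\varepsilon)^q$. This is less than $1$ for small $\varepsilon>0$, so $F$ has a unique fixed point in $C$. The remaining assertions follow from (1). □

Let $\beta=1/(4L)$. For $U\in\mathcal P$ define
$$R_U=J^U_{1/(4L-1)},\qquad G_U=I-R_U,\qquad Q_U=\tfrac12(I+R_U).$$
Thus $w=R_Uy$ is characterized by
$$w=(1-\beta)y+\beta Uw.\tag{13}$$

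**Lemma 8.** *Let $U\in\mathcal P$ and $x,y\in C$. Then*

(i) $v_U(y)/(5L)\le\|G_Uy\|\le v_U(y)/3$,

(ii) $\|Q_Ux-Q_Uy\|^p+c\|G_Ux-G_Uy\|^p\le\|x-y\|^p$,

(iii) *if also $S,US\in\mathcal P$, then $\|R_{US}y-R_Uy\|\le v_S(R_Uy)/3$.*

*Proof.* Let $w=R_Uy$. The upper bound in (i) follows from (12). The lower bound follows from
$$v_U(y)\le(L+1)\|y-w\|+v_U(w)=5L\|y-w\|.$$
For (ii), apply (8) to $x-y$ and $R_Ux-R_Uy$. For (iii), let $w'=R_{US}y$. By (13),
$$\|w'-w\|=\beta\|USw'-Uw\|\le\tfrac14\|w'-w\|+\tfrac14v_S(w).\qquad\square$$

## 3. Main Results

We begin with five lemmas. The first is (6) with an error term. Most of the work goes into removing that term.

**Lemma 9.** *There is a constant $A_1$ such that, if $S,\dots,S^n\in\mathcal P$ and $y\in C$, then*
$$\|y-J^S_ny\|\le A_1\big(\delta_n(S,y)+n^{1/q}v_S(y)\big).\tag{14}$$

*Proof.* Put $z=J_n^Sy$, $y_i=S^iy$, $a_i=\|y_i-z\|^q$, and $\delta=\delta_n(S,y)$. Since $z-Sz=(y-z)/n$, inequality (7) and Young's inequality give, for $i<n$,
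$$\langle y_i-y_{i+1},j(y_i-z)\rangle\ge\frac{\langle y-z,j(y_i-z)\rangle}n\ge\frac{a_i-\delta a_i^{(q-1)/q}}n\ge\frac{a_i-\delta^q}{qn}.$$
Also $\|y_i-y_{i+1}\|\le Lv_S(y)$. Hence (9) yields
$$a_{i+1}\le\Big(1-\frac1n\Big)a_i+\frac{\delta^q}n+K(Lv_S(y))^q,$$
and therefore $a_n\le e^{-1}a_0+\delta^q+nK(Lv_S(y))^q$. As $e^{-1/q}<2/3$, we obtain
$$\|y-z\|-\delta\le a_n^{1/q}\le\tfrac23\|y-z\|+\delta+(nK)^{1/q}Lv_S(y).$$
This proves (14). □

**Lemma 10.** *There is a constant $A_2\ge1$ with the following property. Let $S\in\mathcal P$, $\theta\in\{\beta,1/2\}$, $\varepsilon>0$, and $0<\eta\le\rho$. Suppose that $y_1,y_2\in C$ satisfy $\|y_1-y_2\|\le\rho$ and $v_S(y_1),v_S(y_2)\le\varepsilon$. Then $y=(1-\theta)y_1+\theta y_2$ is within $\eta$ of a point $z\in C$ with*
$$v_S(z)\le A_2(\rho/\eta)^{p-1}\varepsilon.$$

*Proof.* Let $0<\xi\le\rho$, $z=J^S_{\xi/\varepsilon}y$, and $d=\|y_1-y_2\|$. By Lemma 7, the vectors
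$$u=\frac{z-y_1}\theta,\qquad u'=\frac{y_2-z}{1-\theta}$$
have norm at most $d+\xi/\theta$. Moreover,
$$u-u'=\frac{z-y}{\theta(1-\theta)},\qquad y_2-y_1=2\theta\,\frac{u+u'}2+(1-2\theta)u'.$$
Convexity and (8) give
$$2\theta c\|z-y\|^p\le(d+\xi/\theta)^p-d^p.$$
Thus $\|z-y\|^p\le A_2\xi\rho^{p-1}$ for a constant $A_2\ge1$. Choose $\xi=\eta^p/(A_2\rho^{p-1})$. Then $\|z-y\|\le\eta$, and (12) gives $v_S(z)\le\eta\varepsilon/\xi$, which is the required bound. □

**Lemma 11.** *There is a constant $b$ with the following property. Let $S,U\in\mathcal P$ commute, let $m\ge1$ be an integer, and let $\varepsilon>0$. If $y\in C$ satisfies $v_S(y)\le\varepsilon$ and $v_U(y)\le2^m$, then each of $R_Uy$ and $Q_Uy$ is within $2^{-m}$ of a point $y'\in C$ with*
$$v_S(y')\le2^{bm^2}\varepsilon.$$

*Proof.* Put $w=R_Uy$, $\eta=2^{-m-2}$, $\rho=2^{m+1}L$, and $\Theta=LA_2(\rho/\eta)^{p-1}$. We construct $w_0,\dots,w_m\in C$ such that
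$$\|w_i-w\|\le\frac{4^{-i}2^m+2^{-m}}3,\qquad v_S(w_i)\le\Theta^i\varepsilon.\tag{15}$$
Since $\|y-w\|\le2^m/3$ by Lemma 8(i), we may take $w_0=y$.

Suppose that $w_i$ is given. Then $\|w_i-y\|\le2^m$, so $\|Uw_i-y\|\le\rho$. Commutativity gives $v_S(Uw_i)\le L\Theta^i\varepsilon$. By Lemma 10, there is $w_{i+1}$ within $\eta$ of $(1-\beta)y+\beta Uw_i$ with $v_S(w_{i+1})\le\Theta^{i+1}\varepsilon$. By (13),
$$\|w_{i+1}-w\|\le\tfrac14\|w_i-w\|+\eta,$$
which proves (15) for $i+1$.

The point $w_m$ is within $\frac23\,2^{-m}$ of $R_Uy$. Applying Lemma 10 to the midpoint of $y$ and $w_m$, we find a point within $2^{-m}$ of $Q_Uy$ at which $v_S\le\Theta^{m+1}\varepsilon$. Finally, $\Theta\le2^{Am}$, so $\Theta^{m+1}\le2^{bm^2}$ for a constant $b$. □

The next lemma says that very accurate approximate fixed points lie close to any long bounded orbit.

**Lemma 12.** *Let $\gamma=1/(6p)$. There is a constant $A_3$, and for each $\sigma_*\ge1$ there is an integer $N=N(\sigma_*)\ge1$ depending only on $\sigma_*,p,q,c,K,L$, with the following property. If $S,\dots,S^N\in\mathcal P$ and $x\in C$ satisfies $\delta_N(S,x)\le1$, then some $y\in C$ satisfies*
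$$v_S(y)\le2^{-\sigma_*},\qquad\|y-x\|\le A_3\sigma_*^\gamma.$$

*Proof.* The integer $N$ is specified in Step 1. For $\sigma\ge0$ define
$$D(\sigma)=1+\inf\{\|y-x\|:y\in C,\ v_S(y)\le2^{-\sigma}\},$$
with $\inf\emptyset=\infty$. This function is nondecreasing, and $D(0)=1$. Whenever $D(\sigma)$ is finite, choose $y_\sigma\in C$ with $v_S(y_\sigma)\le2^{-\sigma}$ and $\|y_\sigma-x\|\le D(\sigma)$. Then
$$\omega(\sigma):=1+\delta_N(S,y_\sigma)\le2+2LD(\sigma)\le4LD(\sigma).\tag{16}$$
It suffices to show that $D(\sigma_*)\le A_3\sigma_*^\gamma$.

*Step 1. We show that $D$ grows at most polynomially.*

Fix a constant $B\ge1$ with $3A_1B^{1-q}\le1/2$, and let $n=\lceil(B\omega(\sigma)2^\sigma)^q\rceil$. If $n\le N$, then Lemma 9 and (12) give
$$\|y_\sigma-J_n^Sy_\sigma\|\le3A_1B\omega(\sigma),\qquad v_S(J^S_ny_\sigma)\le\frac{3A_1B\omega(\sigma)}n\le2^{-q\sigma-1}.$$
Consequently, for a constant $A_4>1$,
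$$D(q\sigma+1)\le D(\sigma)+A\omega(\sigma)\le A_4D(\sigma).\tag{17}$$

Let $\sigma_0=0$ and $\sigma_{i+1}=q\sigma_i+1$, and let $i_*$ be the first index with $\sigma_{i_*}\ge\sigma_*$. Set
$$N=\big\lceil(4LBA_4^{i_*}2^{\sigma_*})^q\big\rceil.$$
By (16) and induction, $D(\sigma_i)\le A_4^i$ for $i\le i_*$. It follows that the requirement $n\le N$, and with it (17), holds for every $\sigma\in[0,\sigma_*]$. Since $\sigma_i\ge q^{i-1}$ for $i\ge1$, there is a constant $\chi$ such that
$$D(\sigma)\le A\sigma^\chi,\qquad1\le\sigma\le\sigma_*.\tag{18}$$

*Step 2. We improve (16) at a suitable $\sigma$.*

Put $a=\sqrt q$. Let $u\le\sigma_*$, $m=\lceil u^{1/4}\rceil$, and $W=bm^2$. If $u$ exceeds a suitable constant, then $4LD(u)\le2^m$ by (18), and $[u/a,u]$ contains at least $u^{1/3}$ nonoverlapping intervals of length $W$. One of them, say $[\sigma-W,\sigma]$, satisfies
$$D(\sigma)-D(\sigma-W)\le u^{-1/3}D(u).\tag{19}$$

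Let $U=S^i$ with $0\le i\le N$. By (16) and Lemma 11, the point $Q_Uy_\sigma$ is within $2^{-m}$ of a point at which $v_S\le2^{-(\sigma-W)}$. Also $\|Q_Ux-x\|\le1/6$. Hence the number $d=\|Q_Uy_\sigma-Q_Ux\|$ satisfies
$$D(\sigma-W)-2\le d\le D(\sigma).$$
From Lemma 8(ii) and (19),
$$c\|G_Uy_\sigma-G_Ux\|^p\le D(\sigma)^p-d^p\le pD(u)^{p-1}\big(u^{-1/3}D(u)+2\big).$$
Use Lemma 8(i) and take the maximum over $i$. Since $D(u)\ge1$, we obtain
$$\omega(\sigma)\le A\big(u^{-1/(3p)}D(u)+D(u)^{1-1/p}\big).\tag{20}$$

*Step 3. We lower the exponent in (18) to $\gamma$.*

In Step 2 we have $q\sigma+1\ge au$. Thus (17) and (20) give
$$D(au)\le\big(1+Au^{-1/(3p)}\big)D(u)+AD(u)^{1-1/p}.$$
Since $a^\gamma>1$, Young's inequality provides constants $u_0\ge1$ and $h$ such that
$$D(au)+h\le a^\gamma(D(u)+h),\qquad u_0\le u\le\sigma_*.$$
If $\sigma_*\ge u_0$, iteration gives $D(\sigma_*)\le(a\sigma_*)^\gamma(D(u_0)+h)$, and (18) bounds $D(u_0)$ by a constant. If $\sigma_*<u_0$, then (18) alone suffices. □

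**Lemma 13.** *There are constants $M_0$ and $N_0$, with $N_0\ge2$ an integer, such that the following holds for every $n\ge1$. If $T,\dots,T^{N_0n}\in\mathcal P$, $x\in C$, and $\delta=\delta_{N_0n}(T,x)$, then some $u\in C$ satisfies*
$$\|u-x\|\le M_0\delta,\qquad\delta_n(T,u)\le\delta/2.$$

*Proof.* The case $\delta=0$ is trivial. After a dilation of $C$, we may assume that $\delta=1$.

Let $m$ be a large integer, to be fixed at the end; the constants $A$ below do not depend on it. Put
$$\sigma_*=(b+1)m^3,\qquad N_0=2N(\sigma_*),\qquad\Lambda=\{0,\dots,2n-1\}.$$
For $k\in\Lambda$, write $R_k,G_k,Q_k$ for the mappings associated with $U=T^k$. Let $k_1,\dots,k_m$ be independent and uniformly distributed in $\Lambda$, and define
$$x_0=x,\qquad x_i=Q_{k_i}x_{i-1}.$$
Each $Q_k$ is nonexpansive and moves $x$ by at most $1$, so $\|x_i-x\|\le i$.

*Step 1. For a fixed $s$, we construct comparison points at which $k\mapsto R_k$ is almost $s$-periodic.*

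Let $1\le s<2n$ and $S=T^s$. By Lemma 12, there is a nonrandom $y_0\in C$ with
$$v_S(y_0)\le2^{-\sigma_*},\qquad\|y_0-x\|\le Am^{1/(2p)}.\tag{21}$$
Define $y_i=Q_{k_i}y_{i-1}$. We claim that, for every outcome and every $i\le m$, there is $\tilde y_i\in C$ with
$$\|\tilde y_i-y_i\|\le i2^{-m},\qquad v_S(\tilde y_i)\le2^{ibm^2-\sigma_*}.\tag{22}$$
Take $\tilde y_0=y_0$. If (22) holds for $i$, then for every $k\in\Lambda$,
$$v_{T^k}(\tilde y_i)\le1+2L\|\tilde y_i-x\|\le1+2L\big(1+Am^{1/(2p)}+m\big)\le2^m,$$
provided that $m$ exceeds a constant. Lemma 11, applied to $Q_{k_{i+1}}\tilde y_i$, then gives $\tilde y_{i+1}$. This proves the claim.

Now let $i<m$ and $k\in\Lambda$. Applying Lemma 11 to $R_k\tilde y_i$, we see that $R_ky_i$ is within $m2^{-m}$ of a point at which $v_S\le2^{-m^3}$. Hence $v_S(R_ky_i)\le3Lm2^{-m}$. By Lemma 8(iii),
$$\|R_{k+s}y_i-R_ky_i\|\le Lm2^{-m}\quad\text{whenever }k,k+s\in\Lambda.\tag{23}$$

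*Step 2. We transfer (23) to the points $x_i$.*

Put $e_{i,k}=\|G_kx_i-G_ky_i\|$. Since $k_{i+1}$ is independent of $(x_i,y_i)$, Lemma 8(ii) gives
$$\mathbb E\|x_{i+1}-y_{i+1}\|^p+\frac c{2n}\sum_{k\in\Lambda}\mathbb E\,e_{i,k}^p\le\mathbb E\|x_i-y_i\|^p.$$
Sum over $i<m$, and use Jensen's inequality and (21). We get
$$\frac1{2nm}\sum_{i<m}\sum_{k\in\Lambda}\mathbb E\,e_{i,k}\le\frac{\|x-y_0\|}{(cm)^{1/p}}\le Am^{-1/(2p)}.$$
By (23),
$$\|R_{k+s}x_i-R_kx_i\|\le e_{i,k}+e_{i,k+s}+Lm2^{-m}.$$
Therefore
$$\frac1{2nm}\sum_{i<m}\ \sum_{k=0}^{2n-1-s}\mathbb E\|R_{k+s}x_i-R_kx_i\|\le\zeta:=Am^{-1/(2p)}.\tag{24}$$

The points $x_i$ do not depend on $s$. Summing (24) over $s$ gives
$$\frac1{m(2n)^2}\sum_{i<m}\ \sum_{k,l\in\Lambda}\mathbb E\|R_kx_i-R_lx_i\|\le2\zeta.$$
Hence there are $x'\in C$ with $\|x'-x\|\le m-1$ and $l\in\Lambda$ such that the points $w_k=R_kx'$ satisfy
$$\frac1{2n}\sum_{k\in\Lambda}\|w_k-w_l\|\le2\zeta.\tag{25}$$

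*Step 3. We show that $u=T^lw_l$ has a small orbit.*

By (13), $\|T^kw_k-u\|=4L\|w_k-w_l\|$. Thus $\|T^kw_l-u\|\le5L\|w_k-w_l\|$, and (25) gives
$$\frac1{2n}\sum_{k\in\Lambda}\|T^kw_l-u\|\le10L\zeta.$$
For $0\le i\le n$ and $0\le k<n$,
$$\|T^iu-u\|\le L\|T^kw_l-u\|+\|T^{k+i}w_l-u\|.$$
Averaging over these $k$, we obtain $\delta_n(T,u)\le40L^2\zeta$.

Fix $m$ so large that Step 1 applies and $40L^2\zeta\le1/2$. Then $m$ and $N_0$ are constants. Finally, $\|w_l-x\|\le m$, so $\|u-x\|\le Lm+1=:M_0$. □

We can now remove the error term from Lemma 9.

**Theorem 14.** *Let $C$ be a nonempty closed convex subset of a $p$-uniformly convex and $q$-uniformly smooth Banach space $X$, and let $L\ge1$. There are numbers $M,M'$, depending only on $X,p,q,L$, with the following property. If $T:C\to C$ and $T,T^2,\dots,T^n$ are $L$-Lipschitzian pseudocontractions, then for all $x,y\in C$,*
$$\|x-J_n^Tx\|\le M\delta_n(T,x),\tag{26}$$
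$$\|T^nx-T^ny\|\le\|x-y\|+M'\big(\delta_m(T,x)+\delta_m(T,y)\big),\qquad m=\lceil n^{1/q}\rceil.\tag{27}$$

*Proof.* Put $\delta=\delta_n(T,x)$.

*Step 1. We find constants $B$ and $\alpha\in(0,1]$ and a point $u\in C$ with*
$$\|u-x\|\le B\delta,\qquad v_T(u)\le B\delta n^{-\alpha}.\tag{28}$$

Let $N_0^\nu\le n<N_0^{\nu+1}$. Starting from $u_0=x$, Lemma 13 gives $u_1,\dots,u_\nu$ with
$$\delta_{N_0^{\nu-i}}(T,u_i)\le2^{-i}\delta,\qquad\|u_i-u_{i-1}\|\le M_02^{1-i}\delta.$$
Then $u=u_\nu$ satisfies (28) with $\alpha=\log2/\log N_0$ and $B=2M_0+2$.

*Step 2. We raise $\alpha$ to $1$.*

Assume (28). Put $\alpha'=\min\{1,q\alpha\}$ and $n'=\lceil n^{\alpha'}\rceil\le n$. Then
$$\delta_{n'}(T,u)\le(1+2LB)\delta,\qquad(n')^{1/q}v_T(u)\le2B\delta.$$
By Lemma 9 and (12), the point $J^T_{n'}u$ satisfies (28) with $\alpha'$ in place of $\alpha$ and with a larger constant $B$.

After a number of repetitions that does not depend on $n$, we reach $\alpha=1$. Lemma 7 then gives
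$$\|x-J^T_nx\|\le2\|x-u\|+nv_T(u)\le3B\delta,$$
which is (26).

*Step 3. We prove (27).*

Let $\Delta=\delta_m(T,x)+\delta_m(T,y)$, $x'=J_m^Tx$, and $y'=J_m^Ty$. Since $m\le n$, (26) and (12) give
$$\|x-x'\|+\|y-y'\|\le M\Delta,\qquad v_T(x')+v_T(y')\le M\Delta/m.$$
Put $w_k=T^kx'-T^ky'$. For $k<n$ we have $\|w_{k+1}-w_k\|\le LM\Delta/m$, and (7) gives $\langle w_{k+1}-w_k,j(w_k)\rangle\le0$. By (9) and $n\le m^q$,
$$\|w_n\|^q\le\|w_0\|^q+nK(LM\Delta/m)^q\le\|w_0\|^q+K(LM\Delta)^q.$$
Since $\|w_0\|\le\|x-y\|$ and $\|T^nx-T^ny\|\le\|w_n\|+LM\Delta$, inequality (27) holds with $M'=(1+K^{1/q})LM$. □

Our main theorem follows.

**Theorem 15.** *Let $C$ be a nonempty closed convex subset of a $p$-uniformly convex and $q$-uniformly smooth Banach space, where $1<q\le2\le p<\infty$. Let $\Gamma=\{T(t):t\ge0\}$ be a semigroup on $C$. Suppose that there are $L\ge1$ and $t_0>0$ such that $T(t)$ is an $L$-Lipschitzian pseudocontraction for $0\le t\le t_0$. Then $T(t)$ is nonexpansive for every $t\ge0$.*

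*Proof.* Let $0<t\le t_0$ and $x,y\in C$. Apply (27) to $T=T(t/n)$. With $\tau_n=t\lceil n^{1/q}\rceil/n$, we obtain
$$\|T(t)x-T(t)y\|\le\|x-y\|+M'\sup_{s\le\tau_n}\|T(s)x-x\|+M'\sup_{s\le\tau_n}\|T(s)y-y\|.$$
Since $q>1$, we have $\tau_n\to0$, so both suprema tend to zero. Hence $T(t)$ is nonexpansive. The semigroup law extends this to all $t\ge0$. □

Some assumption on the space is necessary.

**Theorem 16.** *Let $1\le r\le\infty$. Every uniformly Lipschitzian pseudocontractive semigroup on every nonempty closed convex subset of $L^r(0,1)$ is nonexpansive if and only if $1<r<\infty$.*

*Proof.* For $1<r<\infty$, apply Theorem 15. We now construct a counterexample on the whole of $L^1(0,1)$. For $u\in L^1(0,1)$ and $t\ge0$, put
$$g=3\max\{u,0\},\qquad s(t,u)=\max\Big\{s\in[0,1]:\int_0^sg\le t\Big\},$$
and define
$$T(t)u=u-g\,\mathbf 1_{[0,s(t,u)]}.\tag{29}$$

Clearly $T(0)=I$. The function $T(t)u$ is nonpositive on $[0,s(t,u)]$ and equals $u$ elsewhere. Moreover, $\int_0^{s(t,u)}g=t$ unless $s(t,u)=1$. It follows that $s(h,T(t)u)=s(t+h,u)$ and $T(h)T(t)=T(t+h)$. Also $\|T(t+h)u-T(t)u\|_1\le h$. Thus (29) is a semigroup.

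Fix $t$, and let $u,u'$ have associated data $g,s$ and $g',s'$, with $s\le s'$. If $s<s'$, then $\int_0^sg=t\ge\int_0^{s'}g'$. In all cases, therefore,
$$\int_s^{s'}g'\le\int_0^s|g-g'|.\tag{30}$$
Put
$$d=(I-T(t))u-(I-T(t))u'=(g-g')\mathbf 1_{[0,s]}-g'\mathbf 1_{(s,s']},$$
and let $f=\operatorname{sign}(u-u')$. Since $(g-g')f=|g-g'|$, inequality (30) gives $\int_0^1 f\cdot d\ge0$. Hence, for $\lambda>0$,
$$\|u-u'+\lambda d\|_1\ge\int_0^1f\cdot(u-u'+\lambda d)\ge\|u-u'\|_1.$$
So $T(t)$ is pseudocontractive. By (30) again, $\|d\|_1\le2\|g-g'\|_1\le6\|u-u'\|_1$, so $T(t)$ is $7$-Lipschitzian.

However, $T(t)0=0$, while $T(t)u=-2u$ for the constant function $u=t/3$. Thus no $T(t)$ with $t>0$ is nonexpansive.

Finally, by the Banach–Mazur theorem, $L^1(0,1)$ is linearly isometric to a closed subspace of $C[0,1]\subset L^\infty(0,1)$. Transferring (29) to that subspace settles $r=\infty$. □

In Hilbert spaces we obtain the following extension of Kōmura's theorem.

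**Theorem 17.** *Let $\Gamma$ be a semigroup on a nonempty closed convex subset $C$ of a real Hilbert space. The following are equivalent:*

(i) *there is $\kappa<1$ such that every $T(t)$ is $\kappa$-strictly pseudocontractive;*

(ii) *$\Gamma$ is uniformly Lipschitzian and pseudocontractive;*

(iii) *$\Gamma$ is nonexpansive;*

(iv) *$\Gamma$ is given by (10) for a maximal monotone operator whose domain has closure $C$.*

*If these conditions hold and $C$ is bounded, then the means (3) satisfy (11).*

*Proof.* The implication (i)⇒(ii) was noted after (2), and (ii)⇒(iii) is Theorem 15. For (iii)⇒(i), take $\kappa=0$. Lemmas 4 and 5 give the rest. □

Thus replacing the nonexpansive semigroup in (5) by a semigroup of $\kappa$-strict pseudocontractions would add no new case. Theorem 14 also gives a fixed point theorem with no restriction on the size of $L$.

**Theorem 18.** *Let $X$, $C$, $L$, and $M$ be as in Theorem 14. Suppose that all iterates of $T:C\to C$ are $L$-Lipschitzian pseudocontractions and that $\delta=\sup_k\|T^kx-x\|<\infty$ for some $x\in C$. Then $T$ has a fixed point within $M\delta$ of $x$.*

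*Proof.* By (26) and (12), the points $z_n=J_n^Tx$ satisfy $\|z_n-x\|\le M\delta$ and $\|z_n-J_1^Tz_n\|\le M\delta/n$. Since $X$ is reflexive, a subsequence converges weakly to some $z\in C$ with $\|z-x\|\le M\delta$. Lemma 6 gives $J_1^Tz=z$, that is, $Tz=z$. □

*Remark 19.* Even in Hilbert spaces, none of the following hypotheses can simply be dropped from Theorem 15.

(a) *Convexity.* In $\mathbb R\oplus L^2(0,\infty)$, let $e=(1,0)$ and $\phi_s=(0,\mathbf 1_{[0,s]})$. On the closed set $\{e\}\cup\{\phi_s:s\ge0\}$, put $T(t)e=e$ and $T(t)\phi_s=\phi_{s+t}$. This semigroup is isometric on the curve, and
$$\langle\phi_{s+t}-e,\phi_s-e\rangle=\|\phi_s-e\|^2=1+s.$$
So $T(t)$ is a pseudocontraction whose best Lipschitz constant is $\sqrt{1+t}$.

(b) *Continuity at $t=0$.* On $\mathbb R$, let $T(0)=I$ and $T(t)x=x-3\max\{x,0\}$ for $t>0$. The semigroup law holds, and each $T(t)$ is $1/3$-strictly pseudocontractive. Its best Lipschitz constant is $2$ for $t>0$.

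(c) *The Lipschitz condition.* Let $C\subset L^2(0,1)$ consist of the nonincreasing functions with values in $[0,1]$. Let $T(t)\mathbf 1_{[0,s]}=\mathbf 1_{[0,\min\{s+t,1\}]}$ for $0\le s\le1$, and let $T(t)$ fix all other points. Then $\langle f-T(t)f,f-g\rangle\ge0$ for all $f,g\in C$, so this semigroup is pseudocontractive. For $t>0$, the mapping $T(t)$ is discontinuous at $0$.

We leave open whether continuity of each $T(t)$ can replace the uniform Lipschitz condition. We also leave open whether Theorem 15 holds in uniformly convex and uniformly smooth spaces whose moduli are not of power type.
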